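# The price of averaging simulations in oracle inequalities for random simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

A random simulator is fitted to $n$ experimental data by minimizing a convex Lipschitz contrast, evaluated at an average of $m$ simulated features in $L_r$. Rachdi, Fort and Klein bound the error due to the data by an empirical process indexed by single simulations. We ask by how much averaging can enlarge this error. For a given contrast, no factor suffices. For the worst case over convex Lipschitz contrasts, the optimal factor is of order $m_*^{1/r-1/2}$ if $1<r<2$ and $\sqrt{\log 2m_*}$ if $2\le r<\infty$, where $m_*=\min(m,n/\log_2 2n)$. No estimator avoids this factor. The proof uses a two-sided estimate on every bounded subset of $L_r$. For $r<2$ that estimate involves a square function and is not a bi-Lipschitz invariant.

## Introduction

Suppose that a phenomenon $Y$ is observed $n$ times, and that a computer code, run on $m$ random inputs, must be tuned so that its output resembles $Y$. In the method of Rachdi, Fort and Klein [11], a weight function sends each output into a feature space, the $m$ results are averaged, and a convex Lipschitz contrast compares the average with the data.

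In the oracle inequalities of [11], the term due to the experimental data involves neither the code nor $m$. It is computed on the features of single simulations, although the estimator uses their averages. The passage from one to the other is inequality (32) of that paper. It integrates Jensen's inequality against a signed measure, and we show that the resulting theorems do not hold as stated. The idea raises a natural question nevertheless. *If the experimental error is under control on single simulations for all convex Lipschitz contrasts, how large can it be on averages of $m$ simulations?* We answer it up to constants, for all $m$, all $n$ and all $1<r<\infty$.

Two lines of work are close to this question. The first concerns convex hulls. Their entropy was studied by Maurey [9], Carl, Kyrezi and Pajor [3] and Gao [7]. Lipschitz contrasts are controlled by Talagrand's functional $\gamma_2$, which is stable under convex hulls in Hilbert space [13]. Zhang and Zhao [15] recently showed that this stability can fail in $L_p$ spaces. The second line is stochastic convex optimization. Shalev-Shwartz, Shamir, Srebro and Sridharan [12] and Feldman [6] proved lower bounds on uniform convergence over balls, where convexity brings essentially no gain. Carmon, Livni and Yehudayoff [4] showed that it does help empirical minimizers.

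These results suggest that averaging should be free when $r=2$. It is not. Convexity can make the error on single simulations much smaller than $\gamma_2$, and averaging can destroy this gain.

Section 1 gives the setting and the counterexample. Section 2 states the main theorem and an oracle inequality. Section 3 computes the constant in that inequality, and Section 4 treats model selection. The remaining proofs are in Section 5.

## 1 General setting

### 1.1 The model

Let $Y_1,\dots,Y_n$ be i.i.d. with law $\mathbb Q$ on $\mathcal Y=[0,1]$, and let $\mathbb G_n=\sqrt n(\mathbb Q_n-\mathbb Q)$ be their empirical process. The feature space is $\mathbb F=L_r(\mathcal Y)$, $1<r<\infty$, with norm $\|\cdot\|$. We put $p=\min(r,2)$ and write $r',p'$ for the conjugate exponents. Positive constants $c,C$ depend only on $r$.

A model $h(\mathbf X,\theta)\in\mathcal Y$, $\theta\in\Theta$, has features $\rho_h(\theta)\in\mathbb F$. Given a bounded weight function $\widetilde\rho:\mathcal Y\to\mathbb F$ and inputs $\mathbf X_1,\dots,\mathbf X_m$, set
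$$\rho_h^m(\theta)=\frac1m\sum_{j=1}^m\widetilde\rho(h(\mathbf X_j,\theta)),\qquad \sigma_h^m(\theta)=\|\rho_h^m(\theta)-\rho_h(\theta)\|.$$
A contrast $\Psi:\mathbb F\times\mathcal Y\to\mathbb R$, integrable in $y$, is *admissible* if every $\Psi(\cdot,y)$ is convex and $1$-Lipschitz. This is Assumption 1.1 of [11] with $L_\Psi=1$. The risk and the estimator are
$$\mathcal R_\Psi(h,\theta)=\mathbb E_Y\Psi(\rho_h(\theta),Y),\qquad \widehat\theta\in\operatorname*{Argmin}_{\theta\in\Theta}\ \mathbb Q_n\Psi(\rho_h^m(\theta),\cdot).$$
For every model, $\rho_h^m(\theta)$ belongs to
$$A_m=\Big\{\frac{t_1+\dots+t_m}m:\ t_j\in A\Big\},\qquad A=\widetilde\rho(\mathcal Y).$$
We also write $A_\infty$ for the convex hull of $A$.

### 1.2 The experimental error

**Definition 1.1. Experimental error.** For bounded $T\subset\mathbb F$, let
$$\mathcal E_n(T)=\sup_{s,t\in T}\mathbb G_n\big(\Psi(s,\cdot)-\Psi(t,\cdot)\big),\qquad \mathcal U_n(T)=\sup_{\Psi,\mathbb Q}\ \mathbb E\,\mathcal E_n(T),$$
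where $\Psi$ ranges over the admissible contrasts.

The definition of $\widehat\theta$ and the Lipschitz property give
$$\mathcal R_\Psi(h,\widehat\theta)\le\inf_\theta\mathcal R_\Psi(h,\theta)+\frac{\mathcal E_n(A_m)}{\sqrt n}+2\sup_\theta\sigma_h^m(\theta).\tag{1}$$
In [11], the supremum over averages is replaced by $\sup_{t\in A}|\mathbb G_n\Psi(t,\cdot)|$. The following adaptation of an example of [12] shows that this is impossible for a fixed contrast.

**Proposition 1.1.** *There are a weight function, a model, an admissible contrast and a law $\mathbb Q$ with the following properties. We have $\mathbb G_n\Psi(t,\cdot)=0$ for all $t\in A$, and $\sqrt m\sup_\theta\|\rho_h^m(\theta)-\rho_h(\theta)\|_\infty$ is tight. Yet, for all $n$ and $m$, the excess risk of $\widehat\theta$ equals $1/4$ with probability at least $1-16/m$.*

*Proof.* Let $f,e_0,e_1,\dots$ be distinct Rademacher functions, and let $\mathbb Q$ be uniform. Let $\beta_k(y)$ be the $k$-th binary digit of $y$ for $k\ge1$, and let $\beta_0=1/4$. Put
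$$\Psi(\rho,y)=\max\Big(|\langle f,\rho\rangle|,\ \sup_{k\ge0}\beta_k(y)\langle e_k,\rho\rangle\Big).$$
Index a countable compact set $\Theta$ by $k\ge0$. Let $\mathbf X$ be a random sign, and choose $h,\widetilde\rho$ with $A=\{e_k\pm f\}$, $\widetilde\rho(h(\mathbf X,k))=e_k+\mathbf Xf$ and $\rho_h(k)=e_k$.

Then $\Psi=1$ on $A$, and $\rho_h^m(k)=e_k+\overline{\mathbf X}f$. The criterion at $k$ is $\mathbb Q_n\max(|\overline{\mathbf X}|,\beta_k)$. Almost surely, some $\beta_k$ vanishes on the whole sample. So if $|\overline{\mathbf X}|<1/4$, every minimizer has $k\ge1$ and risk $1/2$, while $k=0$ has risk $1/4$. Chebyshev's inequality concludes. □

This contradicts [11, Theorem 2.1]. Regarding each $k$ as a separate model and taking the penalty $0$ also contradicts [11, Theorem 4.1].

## 2 Parameter estimation

### 2.1 Main result

For $n\ge1$ and $1\le m\le\infty$, put
$$m_*=\min\Big(m,\frac n{\log_22n}\Big),\qquad 
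\kappa_r(m,n)=\begin{cases}m_*^{1/r-1/2},&1<r<2,\\ \sqrt{\log_22m_*},&2\le r<\infty.\end{cases}$$

**Theorem 2.1. *The price of averaging.***

*(i) For every bounded $A\subset\mathbb F$ and all $m,n$,*
$$\mathcal U_n(A_m)\le C\,\kappa_r(m,n)\,\mathcal U_n(A).$$

*(ii) For all $m,n$, there are a weight function with $\mathcal U_n(A)>0$, a model with finitely many features, all in $A_m$, and an admissible contrast with the following property. For every $\Theta$-valued estimator $\widetilde\theta$, even one that knows the features exactly, there is a law $\mathbb Q$ with a density such that*
$$\mathbb P\Big(\mathcal R_\Psi(h,\widetilde\theta)\ge\inf_\theta\mathcal R_\Psi(h,\theta)+c\,\kappa_r(m,n)\frac{\mathcal U_n(A)}{\sqrt n}\Big)\ge\frac12.$$
*In particular, $\mathcal U_n(A_m)\ge c\,\kappa_r(m,n)\,\mathcal U_n(A)$ for this $A$.*

**Corollary 2.1. *Oracle inequality for parameter estimation.*** *Let $\Psi$ be admissible, let $0<\varepsilon<1$, and set*
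$$K^\varepsilon=\big(C\kappa_r(m,n)+2\sqrt{\log(1/\varepsilon)}\big)\,\mathcal U_n(A).$$
*With probability at least $1-\varepsilon$, simultaneously for all models and all inputs,*
$$\mathcal R_\Psi(h,\widehat\theta)\le\inf_\theta\mathcal R_\Psi(h,\theta)+\frac{K^\varepsilon}{\sqrt n}+2\sup_\theta\sigma_h^m(\theta).$$

### 2.2 Some comments

As intended in [11], the constant $K^\varepsilon$ does not depend on the model. It does depend on the computing budget, and it stops growing when $m$ reaches $n/\log_2 2n$. The last term in the corollary can be bounded exactly as in [11].

The lower bound is a worst case over contrasts. For the mean-squared and $L_2$ contrasts of [11], $\mathbb G_n\Psi(\rho,\cdot)$ is affine in $\rho$, and the reduction to single simulations is valid. The endpoint $r=1$ is not treated here.

## 3 About the constant $\mathcal U_n$

### 3.1 A chaining functional

Let $N_0=1$, $N_j=2^{2^j}$ for $j\ge1$, and $J=\lfloor\log_2n\rfloor$. For a finite sequence $\xi=(\xi_j)$ in $\mathbb F$, put
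$$|||\xi|||=\Big\|\Big(\sum_j\xi_j^2\Big)^{1/2}\Big\|\quad(r<2),\qquad |||\xi|||=\Big(\sum_j\|\xi_j\|^2\Big)^{1/2}\quad(r\ge2).$$

**Definition 3.1.** Let $T\subset\mathbb F$ be finite. The *cost* of maps $\pi_0,\dots,\pi_J:T\to\mathbb F$ is
$$\max_{t\in T}\ |||\big(2^{j/2}(t-\pi_jt)\big)_{0\le j\le J}|||.$$
Let $\Gamma_n(T)$ be the infimum of the cost when each $\pi_j$ takes at most $N_j$ values. For infinite $T$, take the supremum over finite subsets.

For $r\ge2$, this is a form of Talagrand's functional $\gamma_{2,2}$ [13], stopped at level $J$. For $r<2$, the levels are summed inside the norm.

**Theorem 3.1.** *For every bounded $T\subset L_r$ and every $n$,*
$$c\,\Gamma_n(T)\le\mathcal U_n(T)\le C\,\Gamma_n(T).$$

### 3.2 Convex hulls

For $r\ge2$, bounding each level by Maurey's method would lose a further logarithmic factor in Theorem 2.1. The next estimate removes it.

**Proposition 3.1.** *Let $r\ge2$. Let $W$ be a finite set of nonnegative integers, and let $Z_j\subset\mathbb F$ have at most $N_{j+1}$ elements for $j\in W$. Consider the points*
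$$x=\sum_{j\in W}2^{-j/2}\int z\,dq_j(z),\qquad\text{with}\quad\sum_{j\in W}\int\|z\|^2dq_j(z)\le1,$$
*where $q_j$ is a probability on $Z_j$. There are sets $U_i$ with $|U_i|\le N_i$ such that all these points satisfy*
$$\sum_{i\ge0}2^i\operatorname{dist}(x,U_i)^2\le C|W|.$$

**Remark 3.1.** The proof uses only that $\mathbb F$ has type 2. With $|W|=1$, it shows that the convex hull of $N\ge2$ points in the unit ball of a type 2 space has $\gamma_{2,2}=O(\sqrt{\log N})$. Talagrand [13] asked for the corresponding bound with $\gamma_2$ in 2-smooth spaces; see also [15].

### 3.3 A particular case

**Example 3.1. For $r<2$, $\mathcal U_n$ is not a bi-Lipschitz invariant.** For a set $I$ of positive integers and unit vectors $e_{j,k}$, let
$$T_I=\Big\{\sum_{j\in I}2^{-j/2}e_{j,k_j}:\ 1\le k_j\le N_j\Big\}.$$
Sets of this kind appear in [7]. Suppose first that the $e_{j,k}$ are independent centred Gaussian variables. They are then an orthonormal system in an isometric copy of $\ell_2$, on which the $L_r$ and $L_2$ norms are proportional. Letting $\pi_i$ keep the terms with $j<i$ gives
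$$\Gamma_n(T_I)\le C\sqrt{|I|}.\tag{2}$$

Suppose next that $r<2$, $I=\{1,\dots,J\}$, and the $e_{j,k}$ have disjoint supports. Restrict functions to the union of the supports in block $j$. The values of $\pi_{j-1}$ come within $2^{-j/2}/2$ of at most half of the $N_j$ possible restrictions of $t$. Averaging over $t$ and summing over blocks gives $\Gamma_n(T_I)^r\ge cJ$.

In both cases $\|t-t'\|$ is comparable to $2^{-j/2}$, where $j$ is the first block in which $t$ and $t'$ differ. For $I=\{1,\dots,J\}$ the two sets are therefore bi-Lipschitz equivalent, uniformly in $n$. Their values of $\mathcal U_n$ differ by a factor of at least $c(\log n)^{1/r-1/2}$.

## 4 Model selection

Let $\mathcal H$ be any family of models sharing the weight function, with estimators $\widehat\theta_h$. As in [11], let $\widehat h$ minimize $\mathbb Q_n\Psi(\rho_h^m(\widehat\theta_h),\cdot)+\operatorname{pen}(h)$, and put
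$$\widetilde{\operatorname{pen}}(h)=\mathcal R_\Psi(h,\widehat\theta_h)-\mathbb E_Y\Psi(\rho_h^m(\widehat\theta_h),Y).$$

**Corollary 4.1. *Oracle inequality for model selection.*** *If $\Psi$ is admissible and $\operatorname{pen}\ge\widetilde{\operatorname{pen}}$, then with probability at least $1-\varepsilon$,*
$$\mathcal R_\Psi(\widehat h,\widehat\theta_{\widehat h})\le\inf_{h\in\mathcal H}\Big(\mathcal R_\Psi(h,\widehat\theta_h)+(\operatorname{pen}-\widetilde{\operatorname{pen}})(h)\Big)+\frac{K^\varepsilon}{\sqrt n}.$$

## 5 Proofs

### 5.1 Preliminary lemmas

We use the following classical facts. For the first three, see [9, 10].

- *Burkholder's and Stein's inequalities.* Let $1<s<\infty$. For Hilbert-valued martingale differences, $\|\sum d_j\|_s$ and $\|(\sum|d_j|^2)^{1/2}\|_s$ are comparable. For conditional expectations $\mathbb E_j$ along a filtration, $\|(\sum|\mathbb E_jf_j|^2)^{1/2}\|_s\le C_s\|(\sum|f_j|^2)^{1/2}\|_s$.
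- For $r\ge2$, the space $L_r$ is uniformly convex, 2-uniformly smooth and of type 2. Martingale differences in $L_{r'}$ satisfy $\sum\mathbb E\|d_j\|^2\le C\,\mathbb E\|\sum d_j\|^2$.
- *Maurey's lemma.* For $r<2$, a convex combination of points in the unit ball of $L_r(\ell_2)$ is within $Ck^{-1/r'}$ of an average of $k$ of them, repetitions allowed.
- *The KKM lemma* [8]. Let $T$ be finite, and let $(\mathcal C_t)_{t\in T}$ be closed sets of probabilities on $T$. If every $\mu$ lies in $\mathcal C_t$ for some $t\in\operatorname{supp}\mu$, then $\bigcap_t\mathcal C_t\ne\emptyset$.

By separability and monotone convergence, $\mathcal U_n$ is the supremum of its values on finite subsets. We may thus take $T$ and $A$ finite, with at least two points.

**Lemma 5.1.** *Let $T$ have diameter $D$.*

*(a) $D\le2\Gamma_n(T)$ and $D\le\sqrt2\,\mathcal U_n(T)$.*

*(b) If maps $\pi_j$ with at most $N_{j+k}$ values have cost $\gamma$, then $\Gamma_n(T)\le2^{k/2}(D+\gamma)$.*

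*(c) Put $\pi_j=\mathrm{id}$ for $j>J$, and $\zeta_j(t)=2^{j/2}(\pi_jt-\pi_{j-1}t)$ for $j\ge1$. The maps in Definition 3.1 can be chosen so that $|||\zeta(t)|||\le3\Gamma_n(T)$ for all $t$.*

*Proof.* For (a), use level $0$ for the first bound. For the second, use $\Psi=\omega(y)\langle g,\rho\rangle$ with a random sign $\omega$, and Khintchine's inequality. For (b), use a constant map for $j<k$ and $\pi_{j-k}$ for $j\ge k$. For (c), $|||\zeta(t)|||$ is at most $1+\sqrt2$ times the cost. □

For $j\le J$, the tuple $(\pi_0,\dots,\pi_j)$ takes at most $N_{j+1}$ values, and so does $\zeta_j$.

We call *gauge* the function $\Phi(\xi)=\|\xi\|^2$ if $r\ge2$. If $r<2$, a gauge is any function
$$\Phi(\xi)=\int_{\mathcal Y}\big[(w^2+\xi^2)^{r/2}-w^r\big],\qquad 0\le w\in L_r.$$
Gauges are even, convex and differentiable, and they decrease when $w$ increases. Put $\mathrm B(\xi,z)=\Phi(\xi+z)-\Phi(\xi)-\langle\Phi'(\xi),z\rangle\ge0$.

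**Lemma 5.2.** *Every gauge has the following properties.*

*(a) $\Phi(\lambda\xi)\le\max(\lambda^2,\lambda^p)\Phi(\xi)$ for $\lambda\ge0$, and $\Phi^{1/2}$ is subadditive.*

*(b) $\mathrm B(\xi,z)\le C_0\Phi(z)$, where $C_0$ depends only on $r$.*

*(c) For $0<\alpha<1$, $\Phi(z)\le\alpha\Phi(\xi)+C_\alpha\mathrm B(\xi,z)$, where $C_\alpha$ depends only on $\alpha$ and $r$.*

*Proof.* For $r\ge2$, (a) is clear, (b) is 2-uniform smoothness, and (c) follows from uniform convexity and homogeneity.

For $r<2$, we argue pointwise with $\varphi(x)=(w^2+x^2)^{r/2}-w^r$. On $(0,\infty)$, the function $\varphi/x^2$ is nonincreasing and $\varphi/x^r$ is nondecreasing. This gives the scaling bound and the subadditivity of $\sqrt\varphi$. Minkowski's inequality completes (a).

The function $\varphi'$ is odd and increasing, and $\varphi'(x)/x$ is nonincreasing for $x>0$. Hence $|\varphi'(x+z)-\varphi'(x)|\le2\varphi'(|z|)$, and integration gives (b).

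If $|z|\le\alpha|x|$, then $\varphi(z)\le\alpha\varphi(x)$. Otherwise, use $\varphi''(x)\ge r(r-1)(w^2+x^2)^{r/2-1}$. The pointwise remainder is then at least $c_\alpha z^2(w^2+z^2)^{r/2-1}\ge c_\alpha\varphi(z)$. This gives (c). □

The next lemma turns a mistake bound into a covering bound, as in [16].

**Lemma 5.3.** *Let $Z$ be finite with $\Phi\le b$ on $Z$, and let $k\ge1$ be an integer. The set $\{\Phi\le b\}$ splits into at most $(2|Z|+1)^k$ classes such that, for $\xi,\xi'$ in one class and $z\in Z$,*
$$|\langle\Phi'(\xi)-\Phi'(\xi'),z\rangle|\le Cb\,k^{-1/p'}.$$

*Proof.* Fix $\xi$, and put $\lambda=k^{-1/p}$ and $V(y)=\mathrm B(\xi,y-\xi)$. Then $V\ge0$, $V(0)\le C_0b$, and
$$V(y\pm\lambda z)\le V(y)\pm\lambda\langle\Phi'(y)-\Phi'(\xi),z\rangle+C_0b/k.$$
Start at $y=0$. While the bracket exceeds $2C_0bk^{-1/p'}$ in absolute value for some $z\in Z$, a step $\pm\lambda z$ lowers $V$ by more than $C_0b/k$. The procedure stops within $k$ steps. Classify $\xi$ by the final value of $y$. □

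**Lemma 5.4.** *Let $1\le j\le J$. Let $a_1,\dots,a_n$ be i.i.d. with $a_1^2\le n2^{-j}$ and $\mathbb Ea_1^2\le1$. Let $\omega_{k,i}$ be independent random signs, independent of the $a_i$. Then*
$$\mathbb E\max_{k\le N_j}\frac1{\sqrt n}\sum_{i=1}^na_i\omega_{k,i}\ge c\,2^{j/2}\,\mathbb Ea_1^2.$$

*Proof.* Put $\nu=n2^{-j}$, and split $\{1,\dots,n\}$ into $2^j$ blocks with sizes in $[\nu/2,2\nu]$. A block sum $S$ satisfies $\mathbb ES^2\ge\nu\mathbb Ea_1^2/2$ and $\mathbb ES^4\le14\nu^2\mathbb Ea_1^2$. By Hölder's inequality, $\mathbb E|S|\ge c\sqrt\nu\,\mathbb Ea_1^2$.

The signs of the block sums, randomized at zero, are independent of each other and of the absolute values. Select the first $k$ whose signs are all positive, or $k=1$ if there is none. Each selected sign has mean at least $1-e^{-1}-e^{-1}/(N_j-1)\ge1/2$. Sum over the blocks. □

### 5.2 Proof of the upper bound in Theorem 3.1

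Fix maps $\pi_j$ as in Definition 3.1, with cost $\gamma$. The diameter satisfies $D\le2\gamma$. By symmetrization, it suffices to prove
$$\mathbb E\max_{t\in T}\sum_{l=1}^n\epsilon_lf_l(t)\le C\gamma$$
for random signs $\epsilon_l$ and convex $n^{-1/2}$-Lipschitz functions $f_l$. We work under the law of the maximizer, following Fernique (see [13]), and separate a linear part from a convex remainder, as in [4].

*Step 1. Martingales.* Let $t^*=t^*(\epsilon)$ be a maximizer. Let $\mathcal F_j=\sigma(\pi_0t^*,\dots,\pi_jt^*)$ for $j\le J$, and $\mathcal F_{J+1}=\sigma(t^*)$. Since $2^n\le N_{J+1}$, every $\mathcal F_j$ has at most $N_{j+1}$ atoms. Write $d_0=\mathbb E$ and $d_j=\mathbb E_j-\mathbb E_{j-1}$.

Let $F=(f_l(t^*))_l$, and let $G=(G^l)_l$ be subgradients of the $f_l$ at $t^*$. For $V\in(L_{r'})^n$, write $Vz=(\langle V^l,z\rangle)_l$ and $\|V\|^2=\sum_l\|V^l\|_{r'}^2$. Thus $\|G\|\le1$. The Euclidean norm is $|\cdot|$. Put $t_j=\mathbb E_jt^*$, $F_j=\mathbb E_jF$, $G_j=\mathbb E_jG$, and
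$$e_j=2^{j/2}(t^*-t_j),\qquad x_j=2^{j/2}d_jt^*=\sqrt2\,e_{j-1}-e_j.$$
Since $e_j=(\mathrm{id}-\mathbb E_j)\,2^{j/2}(t^*-\pi_jt^*)$, we have
$$\mathbb E|||e|||^p+\mathbb E|||x|||^p\le C\gamma^p.\tag{3}$$
This uses Jensen's inequality if $r\ge2$, and Stein's inequality at each point of $\mathcal Y$ if $r<2$. With $R_i=d_iF-G_{i-1}d_it^*$,
$$\mathbb E\langle\epsilon,F\rangle=\sum_{i\ge1}\mathbb E\langle\epsilon,R_i\rangle+\sum_{0\le j<i}\mathbb E\langle\epsilon,d_jG\,d_it^*\rangle.\tag{4}$$

*Step 2. The first sum.* Put
$$\chi_i=\mathbb E_i[G(t^*-t_i)]=\sum_{k>i}\mathbb E_i[d_kG\,d_kt^*].$$
Averaging tangent planes shows that $z\mapsto F_i-\chi_i+G_i(z-t_i)$ lies below $f=(f_l)$ in each coordinate. Evaluate the map of index $i-1$ at $t^*$ and apply $\mathbb E_i$. Evaluate the map of index $i$ at $t_{i-1}$ and use $f(t_{i-1})\le F_{i-1}$. These two operations give, coordinatewise,
$$-\chi_{i-1}\le R_i\le\chi_i+d_iG\,d_it^*.$$
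Hence $\mathbb E|R_i|\le2\sum_{k\ge i}\mathbb E|d_kG\,d_kt^*|$.

The vector $R_i$ takes at most $N_{i+1}$ values, and $|R_i|\le2D$. Hoeffding's inequality and a union bound over its normalized values give
$$\mathbb E\langle\epsilon,R_i\rangle\le C2^{i/2}\mathbb E|R_i|+CDe^{-2^i}.$$
The first sum in (4) is thus at most $CD+C\sum_k\mathbb E|d_kG\,x_k|$.

If $r\ge2$, then $\sum_k\mathbb E\|d_kG\|^2\le C$, and (3) gives the bound $C\gamma$. If $r<2$, view $G$ as an $\mathbb R^n$-valued function on $\mathcal Y$. Since $r'\ge2$, we have $\|\,|G|\,\|_{r'}\le\|G\|\le1$, and Burkholder's inequality gives
$$\mathbb E\int_{\mathcal Y}\Big(\sum_k|d_kG|^2\Big)^{r'/2}\le C.\tag{5}$$
Now $|d_kG\,x_k|\le\int|d_kG|\,|x_k|$. Cauchy–Schwarz in $k$, Hölder's inequality, (3) and (5) again give $C\gamma$.

*Step 3. The second sum for $r<2$.* It equals $\sum_j\mathbb E\int(\epsilon\cdot d_jG)(t^*-t_j)$. Put
$$O_j=\big(|\epsilon\cdot d_jG|-C2^{j/2}|d_jG|\big)_+.$$
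Apply Hoeffding's inequality at each point of $\mathcal Y$ and sum over the values of $d_jG$. For $C$ large, this gives $\mathbb E\int O_j^{r'}\le Ce^{-2^j}$. The $O_j$ therefore contribute at most $CD$. What remains is at most $C\sum_j\mathbb E\int|d_jG|\,|e_j|\le C\gamma$, by (3) and (5).

*Step 4. The second sum for $r\ge2$.* Let $\|V\|\le1$, and let $Z$ be a set of at most $N_{i+1}$ unit vectors. We claim that
$$\mathbb E\max_{z\in Z}\langle\epsilon,Vz\rangle\le C2^{i(1/2-1/r)}.\tag{6}$$
Let $\bar\epsilon$ be the conditional mean of $\epsilon$ given the maximizing $z$. The left side is at most $\mathbb E\|\sum_l\bar\epsilon_lV^l\|_{r'}$. The covariance of $\bar\epsilon$ is at most the identity. Also $\mathbb E|\bar\epsilon|^2\le C2^i$, because $|\mathbb E[\epsilon\mid E]|^2\le2\log(1/\mathbb P(E))$ for every event $E$.

So the map $V\mapsto\sum_l\bar\epsilon_lV^l$ has norm at most $1$ from $\ell_2(L_2)$ to $L_2(\mathbb P;L_2)$. It has norm at most $C2^{i/2}$ from $\ell_2(L_1)$ to $L_2(\mathbb P;L_1)$. The Riesz–Thorin theorem for mixed norms [2] gives the norm $(C2^{i/2})^{1-2/r}$ at the exponent $r'$. This proves (6).

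Let $M_{ji}$ be the maximum of $\langle\epsilon,Vz\rangle$ over the normalized values $V$ of $d_jG$ and $z$ of $d_it^*$. The number $\lambda_{ji}=C2^{i/2-(i-j)/(2r)}$ dominates large multiples of $2^{i(1/2-1/r)}$, $2^{j/2}$ and $2^{i/4}$. By (6), the bounded differences inequality and a union bound over $V$,
$$\mathbb E(M_{ji}-\lambda_{ji})_+\le C\exp(-2^{i/2}).$$
The second sum in (4) is therefore at most
$$CD+C\sum_{j<i}2^{-(i-j)/(2r)}\,\mathbb E\|d_jG\|\,\|x_i\|\le C\gamma.\qquad\square$$

### 5.3 Proof of the lower bound in Theorem 3.1

We build a tree in $T$, as in the theory of majorizing measures [13], and then a convex contrast that can be perturbed independently along its edges.

Normalize $\Gamma_n(T)=1/3$, and take the maps of Lemma 5.1(c), so that $|||\zeta(t)|||\le1$. Put $\eta=1/(20p')$. We choose in turn a small $\delta$, large integers $s<L$, and a large $K$, all depending only on $r$. Constants written $C$ do not depend on these choices. By Lemma 5.1(a), we may assume $D\le2^{-L/2}\delta$.

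*Step 1. Local distances.* Let $\Phi_{j,t}$ be the gauge with $w^2=w_j(t)^2:=\sum_{i\le j}\zeta_i(t)^2$. For $r\ge2$ it is simply $\|\cdot\|^2$. The numbers $u_i(t)=\Phi_{i-1,t}(\zeta_i(t))$ sum to $|||\zeta(t)|||^p\le1$. For $l>j$,
$$\Phi_{j,t}(\zeta_l(t))\le\sum_{j<i\le l}u_i(t).$$
Let $b_j(t)$ be the smallest integer power of $2$ that is at least
$$2^{-\eta j}+2^{-\eta|J-j|}+\sum_i2^{-\eta|i-j|}u_i(t).$$
Then, for a constant $C_1\ge1$,
$$u_j\le b_j,\qquad b_i\le2^{1+\eta|i-j|}b_j,\qquad\sum_jb_j\le C_1,\qquad b_j\ge\max(2^{-j},2^{-|J-j|}).\tag{7}$$
Writing $t-\pi_it=\sum_{l>i}2^{-l/2}\zeta_l(t)$ and using Lemma 5.2(a), we get
$$\Phi_{j,t}\big(2^{i/2}(t-\pi_it)\big)\le C2^{\eta(i-j)}b_j(t)\qquad(i\ge j).\tag{8}$$

For $L\le j\le J$, a *$j$-cell* is a level set of $(\pi_0,\dots,\pi_j,b_j)$. Since $b_j$ takes at most $j+C$ values, there are at most $N_{j+2}$ cells. Each cell carries the distance
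$$\mathsf d_j(t,t')=\Big(\Phi_{j,t}\big(2^{j/2}(t-t')\big)/b_j(t)\Big)^{1/2}.$$

*Step 2. A spread-out measure.* Let $\mu$ be a probability on $T$. Call $j\in[L,J]$ *good at $t$* if the closed $\mathsf d_j$-ball of radius $\delta$ around $t$, within its cell, has mass less than $1/N_{j+4}$. We claim that, for $\delta$ small, some $\mu$ satisfies
$$\sum_{j\text{ good at }t}b_j(t)>\delta^2\qquad\text{for all }t\in\operatorname{supp}\mu.\tag{9}$$
The argument combines a fixed point idea, as in [1], with self-improvement, as in [14].

For each $t$, the measures violating the inequality in (9) form a closed set. If the claim fails, the KKM lemma gives a $\mu$ that violates it at every $t\in T$. In each $j$-cell, choose a maximal family of points at which $j$ is not good, with mutual distances exceeding $2\delta$. Their balls are disjoint, so there are at most $N_{j+4}$ chosen points in all.

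Define $\pi'_jt$ to be $\pi_jt$ if $j$ is good at $t$, and a chosen point within $2\delta$ of $t$ otherwise. For $j<L$, let $\pi'_j$ be a fixed point of $T$. The vectors $\xi_j=2^{j/2}(t-\pi'_jt)$, $L\le j\le J$, satisfy $\sum_j\Phi_{j,t}(\xi_j)\le C\delta^2$, by (7) and (8).

Hence $|||\xi|||\le C\delta$. This is immediate for $r\ge2$. For $r<2$, concavity of $x\mapsto x^{r/2}$ gives
$$\int\Big(\sum_j\xi_j^2/\delta^2\Big)^{r/2}\le\int w_{J+1}(t)^r+\sum_j\Phi_{j,t}(\xi_j/\delta)\le C.$$
The levels $j<L$ cost at most $2^{L/2}D\le\delta$. Lemma 5.1(b), with $k=5$, yields $1/3\le C\delta$. This is false for small $\delta$, and (9) follows.

For each $t\in\operatorname{supp}\mu$, choose a set $I(t)$ of good levels, all congruent modulo $L$, with $\sum_{j\in I(t)}b_j(t)\ge\delta^2/L$.

*Step 3. The tree.* Write $u\prec v$ if $u$ is a strict ancestor of $v$. Each internal node $v$ will have a level $j_v$. Each node $v$ has a nonempty set $S_v\subset\operatorname{supp}\mu$, and $k_v$ denotes the level of its parent. The root has $S_v=\operatorname{supp}\mu$ and $k_v=0$. We maintain two properties:

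- for $t\in S_v$, $I(t)\cap[0,k_v]=\{j_u:u\prec v\}$;
- $\mu(S_v)\ge1/N_{k_v+L}$, unless $k_v+L>J$.

If some $t\in S_v$ has $I(t)\subset[0,k_v]$, make $v$ a leaf and identify it with that point. This always happens when $k_v+L>J$.

Otherwise, every $t\in S_v$ has a next level in $I(t)$. Some value $j=j_v\ge k_v+L$ is the next level on a fraction at least $2^{-j}$ of the mass. Restrict to these points, and then to the $j$-cell containing the largest part of them. Let $\Phi_v,b_v,p_v$ be the values of $\Phi_{j,t},b_j(t),\pi_jt$ on this cell. Put
$$\xi(t)=2^{j/2}(\pi_{j+s}t-p_v).$$
By (8) and Lemma 5.2(a),
$$\Phi_v(\xi(t))\le Cb_v,\qquad\Phi_v\big(2^{j/2}(t-p_v)-\xi(t)\big)\le C2^{-s/4}b_v.\tag{10}$$

We restrict once more, to a set $P_v$. For each $u\prec v$, put $\Delta=j-j_u$, $i=j_u+\lfloor\Delta/2\rfloor$, and
$$Z_u=\{2^{j_u/2}(\pi_ix-p_u):x\in P_u\}.$$
On $Z_u$ we have $\Phi_v\le\Phi_u\le Cb_u$. Classify $\xi(t)$ by Lemma 5.3, with $b=C2^{\eta\Delta}b_u$ and $k=\lceil2^{\Delta/4}\rceil$. The binary logarithm of the number of classes is at most $4\cdot2^{j-\Delta/4}$. For $L$ large, all ancestors together create at most $N_j$ classes. Let $P_v$ be the heaviest one. Then
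$$\mu(P_v)\ge(N_j\,2^j\,N_{j+2}\,N_j)^{-1}\ge1/N_{j+3},$$
and for $t,t'\in P_v$ and $z\in Z_u$,
$$|\langle\Phi_v'(\xi(t))-\Phi_v'(\xi(t')),z\rangle|\le C2^{-4\eta\Delta}b_u.\tag{11}$$

Cut $P_v$ into level sets of $\pi_{j+s}$. For $s$ large, (10) shows that these pieces have $\mathsf d_j$-diameter at most $\delta/4$. If $j+s\le J$, discard the pieces of mass less than $1/N_{j+s+1}$. This removes at most half of the mass.

Take a maximal family of remaining pieces with mutual distances at least $\delta/2$. Balls of radius $\delta$, one centred in each chosen piece, cover all remaining pieces. Since $j$ is good at their centres, the family has at least $N_{j+4}/(2N_{j+3})\ge N_j$ members. Keep exactly $N_j$ of them as the sets of the children of $v$. Both properties are preserved. Every leaf $x$ satisfies
$$\delta^2/L\le\sum_{v\prec x}b_v\le C_1.\tag{12}$$

*Step 4. Tangent planes.* For a child $v'$ of $v$, let $\xi_{v'}$ be the value of $\xi$ on $S_{v'}$. Put $g_{v'}=\Phi_v'(\xi_{v'})$, $\tau_v=2^{-j_v/2}b_v$, and
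$$H_{v'}(\rho)=2^{-j_v/2}\Big(\Phi_v(\xi_{v'})+\big\langle g_{v'},\,2^{j_v/2}(\rho-p_v)-\xi_{v'}\big\rangle\Big).$$
For distinct children $v',v''$, the difference $H_{v'}-H_{v''}$ is $2^{-j_v/2}$ times a difference of two remainders $\mathrm B$.

At $x\in S_{v'}$, the remainder based at $\xi_{v'}$ is at most $C2^{-s/4}b_v$, by (10) and Lemma 5.2(b). The increment from $\xi_{v''}$ has gauge at least $\delta^2b_v/16$. By Lemma 5.2(c), its remainder is at least $5\beta b_v$, where $\beta\in(0,1)$ depends only on $\delta$ and $r$. For $s$ large, therefore,
$$H_{v'}(x)-H_{v''}(x)\ge4\beta\tau_v\qquad(x\in S_{v'}).\tag{13}$$

We also claim that, for $u\prec v$ and $\Delta=j_v-j_u$,
$$\tau_v+|H_{v'}(x)-H_{v''}(x)|\le C2^{-4\eta\Delta}\tau_u\qquad(x\in P_u).\tag{14}$$
The bound on $\tau_v$ follows from (7). At a point $x_0\in P_v$, the difference is at most $C\tau_v$, by Lemma 5.2(b). It remains to bound $\langle g_{v'}-g_{v''},2^{j_u/2}(x-x_0)\rangle$.

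By (8), the vector $2^{j_u/2}(x-x_0)$ is a difference of two elements of $Z_u$, plus two terms $2^{-\lfloor\Delta/2\rfloor/2}z$ with $\Phi_v(z)\le\Phi_u(z)\le C2^{\eta\Delta}b_u$. The first part is bounded by (11). For the others, convexity gives
$$|\langle\Phi_v'(\xi),z\rangle|\le\max_\pm\Phi_v(\xi\pm z)\le2\Phi_v(\xi)+2\Phi_v(z).$$
Since $5\eta\le1/4$, this proves (14).

Let $\overline H_{v'}$ be $H_{v'}$ minus its average over the children of $v$, and let $\bar g_{v'}$ be its gradient. For $v\prec x$, let $v(x)$ be the child of $v$ leading to $x$. A *random descent* chooses a uniform child at each node.

*Step 5. Amplitudes.* Let $U$ be uniform on $[0,C_1]$. We define $a_v=a_v(U)\ge0$ such that:

1. $\mathbb Ea_v^2\le1$ and $a_v^2\le n2^{-j_v}$;
2. $a_v\le C2^{3\eta(j_v-j_u)}a_u$ for $u\prec v$;
3. $\|\sum_{v\prec x}a_v\bar g_{v(x)}\|_{r'}\le CK$ for every leaf $x$;
4. the mean of $\sum_{v\prec x}b_v\mathbb Ea_v^2$ under a random descent is at least $\delta^2/(CL)$.

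Suppose $r<2$. Along the branch of $x$, Cauchy–Schwarz gives $\xi_{v(x)}^2\le w_{j+s}^2-w_j^2$ pointwise, where $j=j_v$ and $w_i=w_i(x)$. Since $\varphi'$ is increasing,
$$g_{v(x)}^2\le r^2(w_{j+s}^2-w_j^2)\,w_{j+s}^{2r-4}\le r^2\int_{w_j^2}^{w_{j+s}^2}z^{r-2}dz.$$
These intervals do not overlap, because $L>s$. Thus $\sum_vg_{v(x)}^2\le Cw_{J+1}^{2r-2}$, and
$$\Big\|\Big(\sum_{v\prec x}g_{v(x)}^2\Big)^{1/2}\Big\|_{r'}\le C.$$
Under a random descent, $M_v=\sum_{u\prec v}\bar g_{u(v)}$ is a martingale whose jumps have norm at most $C$. The inequalities of Burkholder and Stein give $\mathbb E\|M_x\|_{r'}^{r'}\le C$.

Set $a_v=1$ if $\|M_u\|_{r'}\le K$ for all $u\preceq v$, and $a_v=0$ otherwise. Properties 1–3 are clear. For $K$ large, Doob's inequality shows that all amplitudes along the descent equal $1$ with probability at least $1/2$. With (12), this gives 4.

Suppose $r\ge2$. Put $\sigma_v=\sum_{u\prec v}b_u$ and
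$$\psi_v=\Big(1+\frac{|U-\sigma_v|}{b_v}\Big)^{-2},\qquad a_v=b_v^{-1/2}\,\psi_v\,\mathbf 1\Big\{\sum_{u\preceq v}\psi_u\le K\Big\}.$$
Property 1 follows from $\int\psi_v^2\,dU\le b_v$ and (7). For $u\prec v$, (7) gives $\sigma_v-\sigma_u\le C2^{\eta\Delta}b_u$. Hence $\psi_v\le C2^{2\eta\Delta}\psi_u$, which gives 2. Property 3 follows from $\|\bar g_{v(x)}\|_{r'}\le C\sqrt{b_v}$.

For 4, fix a leaf $x$. We have $\sum_{v\prec x}\psi_v^2\ge1/16$ whenever $0\le U\le\sum_{v\prec x}b_v$. The set of $U$ where $\sum_{v\prec x}\psi_v>K$ has length at most $2C_1/K$. So (12) gives 4 for $K$ large.

*Step 6. The contrast.* Let a uniform $Y$ encode $U$ and independent signs $\omega_{v'}$, one for each non-root node. Define
$$\Lambda_x(\rho)=\sum_{v\prec x}a_v\big(\overline H_{v(x)}(\rho)+\beta\tau_v\omega_{v(x)}\big),\qquad\Psi(\rho,Y)=\max_{x\text{ leaf}}\Lambda_x(\rho).$$
This contrast is convex and $CK$-Lipschitz. If two leaves $x,x'$ split at $u$, then (13), (14) and property 2 give
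$$\Lambda_x(x)-\Lambda_{x'}(x)\ge a_u\tau_u\Big(4\beta-2\beta-C\sum_{\Delta\ge L}2^{-\eta\Delta}\Big)\ge0$$
for $L$ large. Thus $\Psi(x,Y)=\Lambda_x(x)$ at every leaf, and
$$\mathbb G_n\Psi(x,\cdot)=\mathbb G_n\phi_x+\beta\sum_{v\prec x}\tau_vW_{v(x)},\qquad W_{v'}=\frac1{\sqrt n}\sum_{i=1}^na_v(U_i)\,\omega_{v',i},$$
where $\phi_x$ is a function of $U$ alone.

Descend by choosing the child with the largest $W_{v'}$, breaking ties uniformly. Given the $U_i$, the $W_{v'}$ are independent, and identically distributed among siblings. The resulting leaf $\widehat x$ is therefore a random descent independent of the $U_i$, and $\mathbb E\,\mathbb G_n\phi_{\widehat x}=0$. By Lemma 5.4 and property 4,
$$\mathbb E\max_x\mathbb G_n\Psi(x,\cdot)\ge c\beta\sum_v\mathbb P(v\prec\widehat x)\,b_v\,\mathbb Ea_v^2\ge\frac{\beta\delta^2}{CL}.$$
The left side is at most $CK\,\mathcal U_n(T)$. □

### 5.4 Proof of Proposition 3.1

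We run Maurey's sampling [9] from a reference law that is updated by maximum entropy. The costs then telescope, in the spirit of [14]. Entropies are measured in bits, and we assume $W\neq\emptyset$.

Let $\mathcal Q_{-1}$ be the compact convex set of allowed $q=(q_j)$, and let $x(q)$ be the corresponding point. Put
$$\mathrm H(q)=\sum_j2^{-j}\operatorname{Ent}(q_j)\in[0,2|W|],\qquad\mathrm D(q\|q')=\sum_j2^{-j}\mathrm{KL}(q_j\|q_j').$$
If $q'$ maximizes $\mathrm H$ on a convex set containing $q$, first order optimality gives Csiszár's inequality [5]:
$$\mathrm D(q\|q')\le\mathrm H(q')-\mathrm H(q).\tag{15}$$

For $k\ge0$, let $P_k^q$ be the law of $\sum_{j\in W,\,j\le k}2^{-j/2}\bar z_j$, where $\bar z_j$ is the mean of $2^{k-j}$ draws from $q_j$ and all draws are independent. By type 2, its mean squared distance to $x(q)$ is at most $C2^{-k}$. So, with $\epsilon_k=C2^{-k/2}$, it gives mass at least $1/2$ to the ball $B(x(q),\epsilon_k/2)$. Since $\mathrm{KL}(P_k^q\|P_k^{q'})\le2^k\mathrm D(q\|q')$, data processing gives
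$$-\log_2P_k^{q'}\big(B(x(q),\epsilon_k/2)\big)\le2+2^{k+1}\mathrm D(q\|q').\tag{16}$$

We encode a point $x$ by the following steps, for $k=0,1,\dots$

- Let $q^{(k-1)}$ maximize $\mathrm H$ on $\mathcal Q_{k-1}$, and put $P=P_k^{q^{(k-1)}}$.
- Let $l_k\ge1$ be the least integer with $P(B(x,\epsilon_k))\ge2^{-l_k}$.
- Among all points $x'$ with $P(B(x',\epsilon_k))\ge2^{-l_k}$, fix a maximal family with mutual distances exceeding $2\epsilon_k$. It has at most $2^{l_k}$ members and depends only on $l_k$ and the previous steps. Choose a member $y_k$ within $2\epsilon_k$ of $x$.
- Put $\mathcal Q_k=\{q\in\mathcal Q_{k-1}:\|x(q)-y_k\|\le2\epsilon_k\}$.

Every $\mathcal Q_k$ contains a representation of $x$, so $l_k$ is finite by (15) and (16). Moreover $\|x(q^{(k+6)})-x\|\le4\epsilon_{k+6}=\epsilon_k/2$. Applying (15) and (16) to $q^{(k+6)}\in\mathcal Q_{k-1}$ gives
$$l_k\le3+2^{k+1}\big(\mathrm H(q^{(k-1)})-\mathrm H(q^{(k+6)})\big).$$
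With $R_k=l_0+\dots+l_k$, telescoping yields $\sum_k2^{-k}R_k\le C|W|$.

There are fewer than $4^R$ histories $(l_0,y_0,\dots,l_k,y_k)$ with $R_k\le R$. Let $U_i$ consist of $0$ and the last points of the histories with $R_k\le2^{i-1}$. Then $|U_i|\le N_i$. If $k(i)$ is the first $k$ with $R_k>2^{i-1}$, then $\operatorname{dist}(x,U_i)^2\le C2^{-k(i)}$. Hence
$$\sum_i2^i\operatorname{dist}(x,U_i)^2\le C\sum_k2^{-k}\sum_{i:\,2^i<2R_k}2^i\le C|W|.\qquad\square$$

### 5.5 Proof of Theorem 2.1(i)

By Theorem 3.1, it suffices to compare $\Gamma_n(A_m)$ with $\Gamma_n(A)$. Normalize $\Gamma_n(A)=1/3$, and take the maps of Lemma 5.1(c). Write $x\in A_m$ as $\int t\,d\nu(t)$, where $\nu$ is the empirical measure of $m$ points, or any probability if $m=\infty$. Then
$$x=\pi_0+\sum_{j=1}^{J+1}2^{-j/2}\int\zeta_j\,d\nu.$$

*The case $r\ge2$.* Put $\alpha_j^2=\int\|\zeta_j\|^2d\nu$, so that $\sum\alpha_j^2\le1$. Let $\ell=\min(\lceil\log_22m\rceil,J+1)$, which is at most $C\log_22m_*$. For a level $i\le J$, set
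$$a=\max(0,\lfloor i/\ell\rfloor-1),\qquad W_a=\{j:\ a\ell<j\le\min((a+2)\ell,J)\}.$$
We split $x$ into three parts.

The first part is $\int\pi_{a\ell}\,d\nu$, which we keep exactly. It is constant if $a=0$. Otherwise it has at most $N_{a\ell}^m\le N_i$ values.

The second part is the sum over $j\in W_a$. Let $s_a^2$ be the least positive multiple of $2^{-a}$ that is at least $\sum_{W_a}\alpha_j^2$. It has at most $2^a\le N_i$ values, and $\sum_as_a^2\le4$. Approximate this part by Proposition 3.1, applied to $Z_j=\zeta_j(A)/s_a$. The levels belonging to $a$ have total squared cost at most $C\ell s_a^2$.

The third part contains only indices $j>i$, and we drop it. Its squared cost is at most
$$\sum_i\Big(\sum_{j>i}2^{(i-j)/2}\alpha_j\Big)^2\le C.$$

The approximation at level $i$ has at most $N_i^3\le N_{i+2}$ values. Lemma 5.1(b) gives $\Gamma_n(A_m)\le C\sqrt\ell$.

*The case $r<2$.* Let $m_0=\lceil n^{r'/2}\rceil\ge n$. By Maurey's lemma, $A_\infty$ lies within $Cn^{-1/2}$ of $A_{m_0}$. Such an error costs at most $C$, so we may assume $m\le m_0$.

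Put $\ell=1+\lceil\log_2m_*\rceil$ and $n_k=\lceil2^k/(\ell-k)^2\rceil$ for $0\le k<\ell$. Maurey's lemma gives empirical measures $\nu_k$ of $n_k$ points with
$$|||\textstyle\int\zeta\,d(\nu-\nu_k)|||\le Cn_k^{-1/r'}.$$
Define
$$\pi_i'x=\int\pi_{(i-\ell)_+}\,d\nu+\sum_{0\le k<\min(\ell,i)}2^{-(i-k)/2}\int\zeta_{i-k}\,d\nu_k.$$
The sum has at most $N_{i+3}$ values, since $\sum_kn_k2^{i-k+1}\le2^{i+3}$.

The first term is constant if $i\le\ell$. Let $i>\ell$. If $m\le2^\ell$, it has at most $N_{i-\ell}^m\le N_i$ values. If $m>2^\ell$, then $2^\ell\ge2n/\log_22n$, so $N_{i-\ell}\le\sqrt{2n}$. Counting multiplicities, it then has at most $(m+1)^{\sqrt{2n}}\le2^{C2^i}$ values.

With $\zeta_j=0$ for $j\le0$, the error is
$$2^{i/2}(x-\pi_i'x)=\sum_{0\le k<\ell}2^{k/2}\int\zeta_{i-k}\,d(\nu-\nu_k)+\sum_{k\ge1}2^{-k/2}\int\zeta_{i+k}\,d\nu.$$
Shifting a sequence or deleting terms does not increase $|||\cdot|||$. By Lemma 5.1(b),
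$$\Gamma_n(A_m)\le C+C\sum_{k<\ell}2^{k(1/r-1/2)}(\ell-k)^{2/r'}\le Cm_*^{1/r-1/2}.\qquad\square$$

### 5.6 Proof of Theorem 2.1(ii)

*A testing bound.* Let $S\subset A_m$ be finite with $|S|\ge16$. Suppose that there are functionals $g_x$ of norm at most $1$ with $\langle g_x,x-x'\rangle\ge\tau$ for distinct $x,x'\in S$. We call $\tau$ the margin. Take $\Theta=S$. Each $x\in S$ is the mean of $\widetilde\rho$ under a finitely supported law, so it is the feature of a simulator.

Let $y$ encode signs $(\omega_x)_{x\in S}$. In the manner of [6], put
$$\Psi(\rho,y)=\max_{x\in S}\big(\langle g_x,\rho-x\rangle-\tau\omega_x/2\big).$$
This contrast is admissible, and $\Psi(x,y)=-\tau\omega_x/2$ on $S$.

Under $\mathbb Q^0$, let the signs be independent and centred. Under $\mathbb Q^x$, change the mean of $\omega_x$ to $\lambda=\min\big(1,\sqrt{\log|S|/(2n)}\big)$. The likelihood ratio of the sample has second moment $(1+\lambda^2)^n\le|S|^{1/2}$. By Cauchy–Schwarz,
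$$\frac1{|S|}\sum_x\mathbb P_x(\widetilde\theta=x)\le|S|^{-3/4}\sum_x\mathbb P_0(\widetilde\theta=x)^{1/2}\le|S|^{-1/4}\le\frac12.$$
So, under some $\mathbb Q^x$, the excess risk is $\tau\lambda/2$ with probability at least $1/2$.

It suffices to find $S$ in some $A_k$ with $k\le m$. Indeed, $A_m$ contains a translate of $\vartheta A_k$, where $\vartheta=k\lfloor m/k\rfloor/m\ge1/2$, or $\vartheta=1$ if $m=\infty$. If $m_*<512$, take for $A=S$ sixteen disjointly supported unit vectors. Assume now that $m_*\ge512$.

*The case $r<2$.* Let $k=\lfloor m_*\rfloor$, and let $A=\{e_{i,j}:i,j\le k\}$ consist of disjointly supported unit vectors. Using a constant map until $N_j\ge k^2$, and then the identity, gives $\Gamma_n(A)\le C\sqrt{\log k}$.

To a word $(j_1,\dots,j_k)$ associate the point $k^{-1}\sum_ie_{i,j_i}\in A_k$. A fraction at most $2^kk^{-k/2}\le k^{-k/4}$ of the words agree with a given word in $k/2$ places or more. A greedy choice gives $|S|\ge k^{k/4}$ words with fewer pairwise agreements. The norming functionals give the margin $k^{-1/r'}/2$. Since $k\log k\le n$,
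$$\tau\lambda\ge ck^{1/r-1/2}\sqrt{\frac{\log k}n}\ge c\,\kappa_r(m,n)\frac{\mathcal U_n(A)}{\sqrt n}.$$

*The case $r\ge2$.* Let $\ell=\lfloor\frac13\log_2m_*\rfloor\ge3$. Let $A$ be the Gaussian set $T_I$ of Example 3.1, with $I=\{\ell+1,\dots,2\ell\}$. By (2), $\mathcal U_n(A)\le C\sqrt\ell$.

In block $j$, fix $k_j=2^{2\ell-j}$ disjoint groups of $N_{j-1}$ indices. Choose one index in each group, and form
$$x=\sum_{j\in I}\frac{2^{-j/2}}{k_j}\sum_{k\text{ chosen}}e_{j,k}\in A_{2^\ell}.$$
The Hilbertian inner product of two such points is $16^{-\ell}V$, where $V$ is the sum of $2^j$ over the groups in which the choices agree. For $x=x'$, $V$ equals $M:=\ell4^\ell\le n$. For fixed $x$ and uniform $x'$,
$$\mathbb E\,2^{V/4}\le\prod_{j\in I}\big(1+2^{-2^{j-2}}\big)^{k_j}\le\exp\big(2^\ell\,2^{-2^{\ell-1}}\big)\le e.$$
Hence $\mathbb P(V\ge M/2)\le e2^{-M/8}$. A greedy choice gives $|S|\ge2^{M/8}/e$ points with $V<M/2$ for every distinct pair.

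The functionals $\langle x/\|x\|,\cdot\rangle$, extended to $\mathbb F$ by the Hahn–Banach theorem, give the margin $\|x\|/2=\sqrt\ell\,2^{-\ell-1}$. Therefore
$$\tau\lambda\ge\frac{c\,\ell}{\sqrt n}\ge c\,\kappa_r(m,n)\frac{\mathcal U_n(A)}{\sqrt n}.$$

Finally, apply the bound to the empirical minimizer over $S$. Its excess risk is at most $\mathcal E_n(A_m)/\sqrt n$, which proves the last assertion. □

### 5.7 Proofs of Corollaries 2.1 and 4.1

Changing one observation changes $\mathcal E_n(A_m)$ by at most $2\operatorname{diam}(A)/\sqrt n$. The bounded differences inequality, Lemma 5.1(a) and Theorem 2.1(i) give $\mathcal E_n(A_m)\le K^\varepsilon$ with probability at least $1-\varepsilon$. With (1), this proves Corollary 2.1.

For every $h\in\mathcal H$, the definition of $\widehat h$ gives
$$\mathcal R_\Psi(\widehat h,\widehat\theta_{\widehat h})+(\operatorname{pen}-\widetilde{\operatorname{pen}})(\widehat h)\le\mathcal R_\Psi(h,\widehat\theta_h)+(\operatorname{pen}-\widetilde{\operatorname{pen}})(h)+\frac{\mathcal E_n(A_m)}{\sqrt n}.$$
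The second term on the left is nonnegative, and Corollary 4.1 follows. □
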